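# Closed-Loop Uncertainty Quantification of Next Generation Reservoir Computing with Sharp Stability Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A next generation reservoir computer (NGRC) is trained to predict one step and is then run on its own output, where it often becomes unstable. We determine the limiting law of these closed-loop trajectories for polynomial NGRC of any degree $q\ge2$, with $d$ delays, $p$ features and $n\asymp p$ independent Gaussian training windows. The fixed estimation error acts as fresh Gaussian noise whose variance solves an explicit nonlinear Volterra equation. This yields sharp thresholds. When the true system preserves the variance of the training data, the least-squares forecast stays bounded for all time if $n/p>2$, and leaves every bounded range within $O(d)$ steps if $n/p<2$. This threshold does not depend on the degree, the autocorrelation or the strength of the nonlinearity. For quadratic NGRC fitted to a Gaussian autoregression, the blow-up threshold is $5$ for plug-in simulation and $9$ for Bayesian prediction. We also obtain the limiting widths and coverage of Bayesian and conformal intervals at every horizon before blow-up.

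## 1 Introduction

Forecasting a dynamical system several steps ahead usually means feeding a fitted model its own predictions. Each error then becomes an input, and a model with well-calibrated one-step intervals can produce trajectories that bear no relation to the data. Uncertainty quantification must therefore say both how long the closed loop remains stable and how wide the intervals should be while it does.

Next generation reservoir computing (NGRC) fits a polynomial in the last $d$ observations by ridge regression [2]. Divergence of its autonomous forecasts is a well-documented failure [3, 4]. Popa, Basu and Wells [1] recently compared Bayesian and conformal intervals for NGRC when the number of features $p$ is proportional to the sample size $n$. Their analysis evaluates the readout once, at an independent input, and they leave the propagation of error across horizons open. In closed loop the input is itself a polynomial in the readout, of degree exponential in the horizon. The estimation error does not vanish, so one cannot linearize around the true model.

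We solve this problem in the isotropic random-effects model of [1], extended to every polynomial degree and to autoregressive memory. First, we prove a pathwise Gaussian approximation, jointly for the true system, the recursive forecast and simulated predictive paths, over horizons of order $d$. The limiting covariances solve scalar Volterra equations that can blow up in finite time.

Second, we characterize stability and identify the blow-up time. For least squares, the recursive forecast changes behavior at $n=2p$, where the one-step risk has no singularity. On the stable side the result holds over the infinite horizon. Predictive simulation needs more data, and Bayesian simulation needs the most.

Third, we compute interval widths and coverage at each horizon. The one-step phase boundary of [1] remains exact, but the discrepancy between the two intervals can become unbounded. A flat-prior Bayesian interval is asymptotically calibrated at every fixed horizon, yet its limiting width can diverge at a horizon shorter than one delay window.

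The proof has two parts. From the fitted readout we build an approximate orbit that is exactly Gaussian. We then show that a true orbit lies close to it. The second part uses a stability estimate that holds simultaneously for all paths with a flat periodogram, so it needs no independence between the path and the readout.

## 2 Background

### 2.1 Next Generation Reservoir Computing in Closed Loop

Zhang et al. [3] show that NGRC can lose stability as training data are added, and trace this to nearly collinear delayed features. Roque dos Santos and Bollt [4] study the conditioning of the feature matrix and note the lack of an analytical stability criterion. Upper bounds on the multi-step error of autonomous reservoirs appear in, for example, [5]. The instability studied here has a different cause, statistical estimation error, and occurs even when the sample covariance is bounded away from singularity.

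### 2.2 Bayesian and Conformal Intervals in High Dimension

The one-step risk of ridge regression in proportional dimension is well understood [6], and the Marchenko–Pastur law extends to dependent features [7]. The closest work to ours is [1]. Its isotropic width limits correspond to horizon one and degree two in Theorem 3 below.

For longer horizons, classical comparisons of recursive and direct forecasts [8] and bootstrap intervals for nonlinear autoregressions [9] rely on consistent estimation. Conformal calibration on independent trajectories gives valid multi-step coverage [10], but does not determine widths. We know of no earlier limit theorem for the closed loop of a nonlinear autoregression fitted with $p\asymp n$.

### 2.3 Mean-Field Limits of Random Dynamical Systems

That fixed random couplings can act as Gaussian noise is the central idea of dynamical mean-field theory [11, 12]. We use the Gaussian conditioning method of Bolthausen [13] and Bayati and Montanari [14], which Li and Wei [15] developed for growing numbers of iterations. In those settings many coordinates are updated in parallel. Here each step produces one scalar, so all averaging takes place along time.

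Networks driven by a sliding window of their own output were studied in physics [16]. Noise-like behavior of deterministic delay equations has been observed and conjectured [17].

## 3 Method

### 3.1 NGRC Forecasting

Fix $k\ge0$ and coefficients $\beta_1,\dots,\beta_k$ such that $1-\sum_j\beta_jz^j$ has no zero in the closed unit disc. Write its reciprocal as $\sum_{j\ge0}\psi_jz^j$. For a scalar sequence $(x_t)$, define the delay vector and the innovation by
$$z_t=(x_t,\dots,x_{t-d+1})^\top,\qquad u_t=x_t-\beta^\top z_{t-1},$$
where $\beta$ is padded with zeros.

The *reference process* is the stationary autoregression with i.i.d. $N(0,1)$ innovations. Let $G_t=Uz_t$ be the whitened delay vector. Its first $d-k$ coordinates are $u_t,\dots,u_{t-d+k+1}$, and its last $k$ coordinates whiten the $k$ oldest observations. Thus $G_t\sim N(0,I_d)$ under the reference process, and $U$ and $U^{-1}$ have bounded norms.

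Fix $q\ge2$. Let $\phi:\mathbb R^d\to\mathbb R^p$, $p=\binom{d+q}{q}$, list the orthonormal Hermite polynomials of degree at most $q$. The training inputs $z^{(1)},\dots,z^{(n)}$ are independent reference windows, and
$$y_i=\beta^\top z^{(i)}+w_0^\top r_i+\sigma\varepsilon_i,\qquad r_i=\phi(Uz^{(i)}),\qquad w_0\sim N(0,s^2I_p/p).\tag{1}$$
Here $s\ge0$ and $\sigma>0$ are fixed, the $\varepsilon_i$ are standard Gaussian, and inputs, readout and noises are independent. Let $R$ have rows $r_i^\top$, and set
$$S=\frac{R^\top R}{n},\qquad \widehat w=(S+\lambda I)^{-1}\frac1n\sum_ir_i\,(y_i-\beta^\top z^{(i)}).\tag{2}$$
A posterior draw is $\widetilde w\sim N\big(\widehat w,\sigma^2n^{-1}(S+\lambda I)^{-1}\big)$. We let $d\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Either $\lambda>0$ is fixed, or $\lambda=0$ and $\gamma<1$.

When $k=0$, $q=2$ and $\lambda>0$, this is the isotropic quadratic model of [1] with an intercept. When $\lambda=0$, the fitted map $z\mapsto\beta^\top z+\widehat w^\top\phi(Uz)$ is the ordinary least-squares fit on the raw NGRC monomials, and the prior is flat. Computing it requires neither $\beta$ nor $U$.

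### 3.2 Closed-Loop Rollouts

A *rollout* with readout $w$ and noise variance $\nu$ starts from a reference window $z_0$ that is independent of the training data and the readouts. It then follows
$$x_{t+1}=\beta^\top z_t+w^\top\phi(G_t)+\sqrt\nu\,\zeta_{t+1},\qquad t\ge0,\tag{3}$$
with fresh standard Gaussian $\zeta_t$. We consider four types. The strengths $\kappa$ are defined in (5).

| Rollout | Readout | $\nu$ | $\kappa$ |
|---|---|---|---|
| True system $x_t$ | $w_0$ | $\sigma^2$ | $s^2$ |
| Recursive forecast $\widehat x_t$ | $\widehat w$ | $0$ | $\widehat\kappa$ |
| Plug-in simulation | $\widehat w$ | $\sigma^2$ | $\widehat\kappa$ |
| Posterior simulation $\widetilde x_t$ | $\widetilde w$ | $\sigma^2$ | $\widetilde\kappa$ |

The *energy* of a rollout is $\mathcal E_t=\|G_t\|^2/d$. It is close to one on training windows.

### 3.3 Uncertainty Quantification at Horizon $H$

The Bayesian interval $\mathcal C_B$ runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\widetilde x_H$ given the training data and $z_0$.

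For split conformal prediction, we observe $n_{\rm cal}\to\infty$ further runs of the true system from independent windows, and compute the score $|x_H-\widehat x_H|$ for each. The interval $\mathcal C_C$ has center $\widehat x_H$. Its radius is the $\lceil(n_{\rm cal}+1)(1-\alpha)\rceil$th smallest score. We denote the two widths by $W_B$ and $W_C$.

## 4 Theory

All limits are expressed through one equation. For $\nu,\kappa\ge0$, let $v=v(\cdot\,;\nu,\kappa)$ solve
$$v(\tau)=\nu+\kappa\,m(\tau)^q,\qquad m(\tau)=\int_{\tau-1}^{\tau}v\quad(\tau\ge0),\qquad v=1\text{ on }[-1,0).\tag{4}$$
Let $\tau_*(\nu,\kappa)\in(0,\infty]$ be its maximal time of existence.

With $F$ the Marchenko–Pastur law of ratio $\gamma$, put $I_j=\int(x+\lambda)^{-j}dF$ and $J=I_1-\lambda I_2$, and define
$$\kappa_\times=\int\frac{s^2x}{x+\lambda}\,dF,\qquad \widehat\kappa=\int\frac{s^2x^2+\sigma^2\gamma x}{(x+\lambda)^2}\,dF,\qquad \widetilde\kappa=\widehat\kappa+\sigma^2\gamma I_1.\tag{5}$$

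**Coverage terminology.** Probabilities average over $w_0$, the training data, the initial windows and all noises. Coverage is marginal in this sense.

### 4.1 The Limiting Law of Closed-Loop Trajectories

Consider a fixed number $\ell$ of rollouts built from one training sample, with independent noises and conditionally independent posterior draws. Their initial windows are taken from an independent collection and may be shared. We assume that no two recursive forecasts share a window, since they would then coincide.

Let $\nu_a$ and $B^{aa}$ be the noise variance and strength of rollout $a$. For $a\ne b$, let $B^{ab}$ equal $s^2$, $\kappa_\times$ or $\widehat\kappa$ according as both, one or neither of the two is a true system. Define
$$\Gamma^{ab}(\tau)=v(\tau;\nu_a\delta_{ab},B^{ab})$$
if $a$ and $b$ share a window, and $\Gamma^{ab}(\tau)=0$ otherwise. Write $u_t\in\mathbb R^\ell$ for the vector of innovations.

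**Theorem 1 (Pathwise Gaussian approximation).** *Let $0<T<\min_a\tau_*(\nu_a,B^{aa})$. There are deterministic covariance matrices $\Gamma_t$ with $\max_{1\le t\le Td}\|\Gamma_t-\Gamma(t/d)\|\to0$, and i.i.d. vectors $\epsilon_t\sim N(0,I_\ell)$ independent of the initial windows, such that for every $\eta>0$,*
$$\max_{1\le t\le Td}\|u_t-\Gamma_t^{1/2}\epsilon_t\|=O_{\mathbb P}(d^{-1/2+\eta}).$$

The proof is given in Appendix A.6. In particular, the recursive forecast, although it is the orbit of a deterministic map, looks like an autoregression driven by independent noise.

To see where (4) comes from, note that the readout values at two windows have covariance close to $\kappa(G^\top G'/d)^q$. At equal times this is $\kappa\mathcal E_t^q$. At distinct times it is of order $d^{-q/2}$, so the squared correlations with the past sum to order $d^{1-q}$. This also explains the restriction $q\ge2$.

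### 4.2 Sharp Stability Thresholds

**Theorem 2 (Stability and blow-up).** *For a rollout with parameters $(\nu,\kappa)$ and every $T<\tau_*$, we have $\max_{t\le Td}|\mathcal E_t-m(t/d)|\to0$ in probability. Moreover:*

1. *Suppose $\nu+\kappa y^q>y$ for all $y\ge1$. Then $\tau_*<\infty$ and $m$ increases strictly to infinity. For every $E>1$,*
$$d^{-1}\min\{t:\mathcal E_t>E\}\xrightarrow{\mathbb P}m^{-1}(E)<\tau_*.$$
2. *Otherwise $\tau_*=\infty$, and $m$ converges monotonically to a finite solution of $y=\nu+\kappa y^q$.*
3. *For the recursive forecast with $\widehat\kappa<1$, we have $\sup_{t\ge0}\mathcal E_t\to1$ in probability. With probability tending to one, $\widehat x_t$ converges as $t\to\infty$, and its limit is $o_{\mathbb P}(1)$.*

We say that the rollout *blows up* in the first case.

The case $s^2+\sigma^2=1$ is of particular interest. Then $v(\cdot\,;\sigma^2,s^2)\equiv1$, so the true system asymptotically preserves the local law of its training inputs.

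**Corollary 1 (Sample-size thresholds).** *Let $\lambda=0$ and $s^2+\sigma^2=1$.*

1. *The recursive forecast blows up if $1/\gamma<2$. If $1/\gamma>2$, it is stable for all time in the sense of Theorem 2(3).*
2. *Let $s=0$ and $c_q=q^q/(q-1)^{q-1}$. Plug-in simulation blows up if and only if $1/\gamma<1+c_q$. Posterior simulation blows up if and only if $1/\gamma<1+2c_q$.*
3. *If $s^2\ge1/q$, both simulations blow up for every $\gamma\in(0,1)$.*

The proofs are given in Appendix A.7. For NGRC fitted by least squares to any stationary Gaussian autoregression, the critical values of $n/p$ are as follows.

| Degree | Recursive forecast | Plug-in simulation | Posterior simulation |
|---|---|---|---|
| $2$ | $2$ | $5$ | $9$ |
| $3$ | $2$ | $7.75$ | $14.5$ |

### 4.3 Interval Widths and Coverage at Every Horizon

Let $\omega_H^2=\sum_{j<H}\psi_j^2$, and define
$$\begin{aligned}v_C(\tau)&=v(\tau;\sigma^2,s^2)-2v(\tau;0,\kappa_\times)+v(\tau;0,\widehat\kappa),\\ v_B(\tau)&=v(\tau;\sigma^2,\widetilde\kappa)-v(\tau;0,\widehat\kappa).\end{aligned}\tag{6}$$

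**Theorem 3 (Multi-horizon widths and coverage).** *Let $H\ge1$ and $H/d\to\tau\ge0$, where $\tau<\min\{\tau_*(\sigma^2,s^2),\tau_*(0,\widehat\kappa)\}$. Then*
$$\frac{x_H-\widehat x_H}{\omega_H}\Rightarrow N(0,v_C(\tau)),\qquad \frac{W_C^2}{4z_{1-\alpha/2}^2\omega_H^2}\xrightarrow{\mathbb P}v_C(\tau),\qquad \mathbb P(x_H\in\mathcal C_C)\to1-\alpha.$$
*If also $\tau<\tau_*(\sigma^2,\widetilde\kappa)$, then*
$$\frac{W_B^2}{4z_{1-\alpha/2}^2\omega_H^2}\xrightarrow{\mathbb P}v_B(\tau),\qquad \mathbb P(x_H\in\mathcal C_B)\to2\Phi\Big(z_{1-\alpha/2}\sqrt{v_B(\tau)/v_C(\tau)}\Big)-1.$$

**Corollary 2 (The phase boundary does not move with the horizon).** *Under all the conditions of Theorem 3, $v_B(\tau)-v_C(\tau)$ has the sign of $\sigma^2\gamma-s^2\lambda$. The only exception is $\lambda=\tau=0$, where the difference is zero.*

The proofs are given in Appendix A.8. At $\tau=0$, (6) reduces to the one-step formulas of [1].

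**An explicit example.** Take $\lambda=s=0$, $\sigma=1$, $q=2$ and $n=2p$. Solving (4) gives $v_C\equiv2$ and $v_B(\tau)=2/(1-2\tau)^2$. Hence
$$W_B/W_C\xrightarrow{\mathbb P}\frac1{1-2\tau},\qquad 0\le\tau<\tfrac12.$$
The two intervals agree at every fixed horizon. The limiting Bayesian width diverges at $H=d/2$, while the actual forecast error remains bounded.

**Recursive and direct forecasts.** Let $\lambda=s=0$ and $\sigma=1$. Regressing $x_H$ directly on the features of $z_0$ gives limiting error variance $\omega_H^2(1+\widehat\kappa)$, by rescaling the case $H=1$. The recursive forecast gives $\omega_H^2\{1+v(\tau;0,\widehat\kappa)\}$. The two tie at fixed horizons. For $\tau>0$, recursion is better exactly when $1/\gamma>2$.

**Limitations.** Inputs and noises are Gaussian, $\sigma$ is known, and the nonlinear part of the true system is a random effect. Low-dimensional deterministic chaos is not covered. For $\lambda>0$, the penalty acts in whitened Hermite coordinates.

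Rollout windows overlap, but training windows are independent. When $s=0$ and $\sigma=1$, the coupling in [1, Proposition 1] allows training windows from one trajectory with gaps of order $\log n$. We do not treat overlapping training windows.

Finally, we do not follow an orbit beyond $\tau_*$, and for noisy rollouts we prove stability only on horizons of order $d$. The results are asymptotic, and we report no simulations.

## 5 Conclusion

In proportional dimension, the estimation error of an NGRC readout injects noise whose variance grows as the $q$th power of the energy in the delay window. This feedback determines the forecast error, the stability thresholds and the behavior of both interval procedures. One-step calibration does not guarantee a usable multi-step predictive distribution, and accounting for posterior uncertainty raises the sample size needed for stability. It remains open whether the same thresholds hold for overlapping training windows and non-Gaussian data.

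## Appendix A: Proofs and Technical Results

Constants $C,c>0$ do not depend on $d$, and "w.h.p." means with probability tending to one. Unmarked norms are Euclidean or operator norms. We write $X\prec a_d$ if $\|X\|_{L^m}\le d^{o(1)}a_d$ for every fixed $m$, uniformly in all indices. Such bounds pass to products and to maxima over polynomially many indices.

### A.1 Background on Standard Technical Tools

**Gaussian polynomials.** Let $g$ be a standard Gaussian vector of any dimension and $f$ a polynomial of degree at most $Q$. The $L^m$ norms of $f(g)$ are comparable, with constants depending only on $m$ and $Q$. Also $\mathbb E\|\nabla^jf\|_F^2\le Q^j\,\mathbb Ef^2$ [18]. Taylor's formula therefore gives
$$\Big\|\sup_{\|e\|\le\varrho}|f(g+e)|\Big\|_{L^m}\le C_{Q,m}(1+\varrho)^Q\|f\|_{L^1}.\tag{A1}$$
For polynomials $f_\iota$ of degree at most $Q$, integration by parts gives
$$\mathbb E\Big(\sum_\iota(f_\iota g_\iota-\partial_\iota f_\iota)\Big)^2\le(1+Q)\sum_\iota\mathbb Ef_\iota^2.\tag{A2}$$

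**Covering nets.** Let $X$ be a $j$-linear form with centered jointly Gaussian coefficients. Suppose its arguments range over symmetric convex bodies of dimension at most $N_0$, on which its variance is at most $\varsigma^2$. Then
$$\mathbb P\big(\sup|X|>C_j\varsigma\sqrt{N_0+y}\big)\le2e^{-y}.\tag{A3}$$
Indeed, each body has a $1/(2j)$-net in its own norm with at most $(1+4j)^{N_0}$ points, and the supremum is at most twice the maximum over these nets.

**Adaptive conditioning.** Let $W$ be a centered Gaussian vector, and let $\xi_t=A_tW$, where the matrix $A_t$ is determined by the past. By induction, the law of $\xi_t$ given the past is the one obtained by treating $A_1,\dots,A_t$ as deterministic [13, 14]. The standardized innovations $\epsilon_t$ are therefore i.i.d. standard Gaussian. If a conditional covariance is singular, we complete $\epsilon_t$ with auxiliary Gaussians and include them in the past.

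Let $K_{tr}=A_t\operatorname{Cov}(W)A_r^\top$. When $K$ is positive definite, $\epsilon=L^{-1}\xi$, where $K=LL^\top$ and $L$ is block lower triangular with positive definite diagonal blocks. Explicitly, with "$<$" denoting the times before $t$,
$$(L^{-1}\xi)_t=\Sigma_t^{-1/2}(\xi_t-K_{t,<}K_<^{-1}\xi_<),\qquad\Sigma_t=K_{tt}-K_{t,<}K_<^{-1}K_{<,t}.\tag{A4}$$

**A matrix inequality.** If $K\succeq\operatorname{diag}(0,\sigma^2I)$ and the first diagonal block of $K$ is at least $aI$ with $a>0$, then
$$\|K^{-1}\|^{1/2}\le\sigma^{-1}+a^{-1/2}(1+\|K\|^{1/2}/\sigma).\tag{A5}$$
For $b=(b_1,b_2)$, this follows from $\sigma\|b_2\|\le\|K^{1/2}b\|$ and $\sqrt a\|b_1\|\le\|K^{1/2}b\|+\|K\|^{1/2}\|b_2\|$.

### A.2 The Training Design

**Lemma 1.** *The spectral distribution of $S$ converges weakly in probability to $F$. If $\gamma<1$, then $\lambda_{\min}(S)\ge c_0$ w.h.p. for some $c_0>0$.*

*Proof.* For i.i.d. isotropic rows, the first claim holds if $(r^\top Ar-\operatorname{tr}A)/p\to0$ in probability for all positive semidefinite $A$ of bounded norm [7]. We verify this as in [1, Lemma 4].

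Differentiation in a unit direction has $L^2$ operator norm at most $\sqrt q$ on polynomials of degree at most $q$. Hence $\|\phi'(g)\|\le\sqrt q\,\|\phi_{<q}(g)\|$, where $\phi_{<q}$ lists the features of degree below $q$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(r^\top Ar)\le4q\|A\|^2\,\mathbb E\|\phi_{<q}\|^2\|\phi\|^2\le C\|A\|^2p^2/d.$$

For the second claim, let $S_1=p^{-1}\sum_{i\le p}r_ir_i^\top$ and $n_2=n-p\ge cp$. The limiting spectrum of $S_1$ has no atom at zero. Given $\delta>0$, choose $c_1>0$ so that the eigenvectors with eigenvalues below $c_1$ span a space $E$ of dimension at most $\delta^2p$ w.h.p. Every vector in
$$\mathcal V=\{b:\|b\|=1,\ b^\top S_1b\le\delta^2c_1\}$$
is within distance $\delta$ of $E$.

Condition on $S_1$. Mendelson's small-ball inequality [19, Proposition 5.1] states that, with probability at least $1-e^{-y^2/2}$,
$$\inf_{b\in\mathcal V}\Big(\sum_{i>p}(b^\top r_i)^2\Big)^{1/2}\ge\frac{\sqrt{n_2}}4\inf_{b\in\mathcal V}\mathbb P\big(|b^\top r|\ge\tfrac12\big)-2\,\mathbb E\sup_{b\in\mathcal V}b^\top Z-\frac y4.$$
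Here $Z=n_2^{-1/2}\sum_{i>p}\pm r_i$, with independent random signs.

The probability on the right is bounded below by a constant depending only on $q$, by the Paley–Zygmund inequality. Since $Z$ is isotropic, the expected supremum is at most $2\delta\sqrt p$. Taking $y=\delta\sqrt p$ and $\delta$ small bounds $b^\top Sb$ below on $\mathcal V$. The first $p$ rows do so for all other unit vectors. ∎

Put $\rho(x)=1/(x+\lambda)$ if $\lambda>0$. If $\lambda=0$, let $\rho\ge0$ be smooth, equal to $1/x$ for $x\ge c_0$ and zero for $x\le c_0/2$. We replace $(S+\lambda I)^{-1}$ by $\rho(S)$ in all readouts. By Lemma 1, this leaves the rollouts unchanged w.h.p.

Given $R$, the readouts are now centered and jointly Gaussian, with
$$\operatorname{Cov}(w^a,w^b\mid R)=h^{ab}(S)/p.$$
The function $h^{ab}$ is $s^2$, $s^2x\rho$ or $(s^2x^2+\sigma^2xp/n)\rho^2$ according as both, one or neither rollout is a true system. For a posterior draw, $\sigma^2\rho\,p/n$ is added when $a=b$. Thus $\int h^{ab}dF\to B^{ab}$.

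In the next two lemmas, $h$ is one of these functions or the constant $1$. On $[0,\infty)$, it equals a constant plus a smooth function $f$ satisfying $|f^{(j)}(x)|\le C_j(1+|x|)^{-1-j}$ on $\mathbb R$.

**Lemma 2.** *Let $\Xi=h(S)-\mathbb Eh(S)$. For deterministic vectors $b,b'$, and a deterministic $N_0\times p$ matrix $V$ with $\|V\|\le1$ and $N_0\le n$,*
$$\|b^\top\Xi b'\|_{L^m}\le C_m\|b\|\|b'\|/\sqrt n,\qquad\mathbb E\operatorname{tr}(V\Xi V^\top)^4\le CN_0^3/n^2.$$

*Proof.* The Helffer–Sjöstrand formula [20, §2.2] gives $f(S)=\int(S-z)^{-1}d\mu(z)$. With a third-order almost analytic extension, $\mu$ has density at most $C|y|^3(1+|x|)^{-5}$ at $z=x+iy$ and is supported on $|y|\le2(1+|x|)$. Hence $\int|z|\,|\operatorname{Im}z|^{-3}d|\mu|\le C$.

Let $S_i=S-r_ir_i^\top/n$ and $A_i=(S_i-z)^{-1}$. The Sherman–Morrison formula gives
$$b^\top\{h(S)-h(S_i)\}b'=-\frac1n\int\frac{(b^\top A_ir_i)(r_i^\top A_ib')}{1+r_i^\top A_ir_i/n}\,d\mu(z).$$
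The denominator has modulus at least $|\operatorname{Im}z|/|z|$, and $\|A_i\|\le1/|\operatorname{Im}z|$. Given the other rows, the left side therefore has $L^m$ norm at most $C_m\|b\|\|b'\|/n$.

Let $\mathbb E_i$ denote conditioning on the first $i$ rows. The martingale differences $\Xi_i=(\mathbb E_i-\mathbb E_{i-1})\{h(S)-h(S_i)\}$ sum to $\Xi$ and obey the same bound under $\mathbb E_{i-1}$. Burkholder's inequality proves the first claim.

Set $Z_i=V\Xi_iV^\top$ and $M_i=\sum_{j\le i}Z_j$. The preceding bounds give
$$\mathbb E\|M_i\|_F^2\le CN_0^2/n,\qquad\mathbb E_{i-1}Z_i^2\preceq CN_0n^{-2}I,\qquad\mathbb E\|Z_i\|_F^4\le CN_0^4/n^4.$$
Symmetric matrices satisfy
$$\operatorname{tr}(M+Z)^4\le\operatorname{tr}M^4+4\operatorname{tr}M^3Z+8\operatorname{tr}M^2Z^2+3\operatorname{tr}Z^4.$$
Apply this to $M_{i-1}$ and $Z_i$, take expectations and sum over $i$. ∎

**Lemma 3.** *There are numbers $\kappa_d=\int h\,dF+o(1)$ such that, for all $g,g'\in\mathbb R^d$,*
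$$\frac1p\phi(g)^\top\mathbb Eh(S)\,\phi(g')=\kappa_d\Big(\frac{g^\top g'}d\Big)^q+d^{-q/2}P_d\Big(\frac{g^\top g'}{\sqrt d},\frac{\|g\|^2}d,\frac{\|g'\|^2}d\Big).$$
*The polynomial $P_d$ has bounded degree and coefficients, and degree at most $q-1$ in its first argument. If $q=2$, the left side minus $\kappa_dd^{-2}\sum_{i\ne j}g_ig_jg_i'g_j'$ is a positive semidefinite kernel.*

*Proof.* Use the orthonormal basis $Y_{l,\iota}(g)\,\pi_{l,j}(\|g\|^2)$ with $l+2j\le q$ [21]. The $Y_{l,\iota}$ are homogeneous harmonic polynomials of degree $l$, and the $\pi_{l,j}$ are the orthonormal polynomials of $\chi^2_{d+2l}$.

The matrix $\mathbb Eh(S)$ commutes with the action of $O(d)$. By Schur's lemma, the kernel equals
$$\frac1p\sum_{l,j,j'}c_{ljj'}\,Z_l(g,g')\,\pi_{l,j}(\|g\|^2)\,\pi_{l,j'}(\|g'\|^2),\qquad|c_{ljj'}|\le C,$$
where $Z_l(g,g')=\sum_\iota Y_{l,\iota}(g)Y_{l,\iota}(g')$. If $\Pi$ is the projection onto traceless symmetric tensors, the Gegenbauer formula reads
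$$l!\,Z_l=\langle\Pi g^{\otimes l},\Pi g'^{\otimes l}\rangle=(g^\top g')^l+\sum_{1\le i\le l/2}O(d^{-i})\,(g^\top g')^{l-2i}\|g\|^{2i}\|g'\|^{2i},$$
with constant coefficients.

Thus $d^{-l/2}Z_l$ has bounded coefficients in the three stated variables. So does $d^{-j/2}\pi_{l,j}$, because $\pi_{l,j}(y)$ has bounded coefficients in $(y-d)/\sqrt d$. Since $l+j+j'\le q$ and $p\asymp d^q$, the expansion follows, with $\kappa_d=c_{q00}d^q/(q!\,p)$. The harmonics of degree $q$ fill all but $O(p/d)$ dimensions, so $c_{q00}=p^{-1}\mathbb E\operatorname{tr}h(S)+O(1/d)$. Lemma 1 identifies the limit.

For the last claim, $h\ge0$ makes the contribution of each $l$ positive semidefinite. The term $l=2$ is $\kappa_dd^{-2}\langle\Pi g^{\otimes2},\Pi g'^{\otimes2}\rangle$, and $\Pi$ leaves off-diagonal entries unchanged. ∎

### A.3 Kernel Estimates near a Gaussian Path

Let $B_d^{ab}$ be the number $\kappa_d$ associated with $h^{ab}$, so that $B_d\to B$. The matrix $B_d$ is positive semidefinite, because it is a multiple of the covariance of one degree-$q$ harmonic coordinate of the readouts.

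For $t\le0$, let $\Gamma_t^{ab}$ indicate whether $a$ and $b$ share a window. Using entrywise products, define
$$\Gamma_t=\operatorname{diag}(\nu_a)+B_d\circ M_{t-1}^{\circ q}\quad(t\ge1),\qquad M_t=\frac1d\sum_{i=0}^{d-1}\Gamma_{t-i}.\tag{A6}$$
The Schur product theorem gives $\Gamma_t\succeq\operatorname{diag}(\nu_a)$ for $t\ge1$. We work up to a deterministic time $N$ such that
$$N\le d\log\log d,\qquad\|\Gamma_t\|\le C,\qquad\|\Gamma_t^{-1}\|\le d^{o(1)}\quad(1\le t\le N).\tag{A7}$$

Together with the initial windows, any $u\in\mathbb R^{\ell N}$ determines $\ell$ paths and their whitened windows $G_t^a$. Define
$$K^{ab}_{tr}(u)=\frac1p\phi(G^a_{t-1})^\top h^{ab}(S)\,\phi(G^b_{r-1})+\nu_a\delta_{ab}\delta_{tr}.$$
Let $L(u)$ be its factor in (A4), and let $D=\operatorname{diag}(\Gamma_1,\dots,\Gamma_N)$.

**Proposition 1.** *Assume (A7). Let $\bar u=D^{1/2}\bar\epsilon$, where $\bar\epsilon$ is standard Gaussian and independent of $R$ and the initial windows. There is a constant $C_*$ with the following property. For each sufficiently small $\eta>0$, w.h.p., every $u$ with $\|u-\bar u\|\le d^\eta$ has $K(u)$ positive definite and satisfies*
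$$\|K(u)\|\le d^{C_*\eta},\qquad\max_t\big\|(L(u)^{-1}u)_t-\Gamma_t^{-1/2}u_t\big\|\le d^{-1/2+C_*\eta}.$$

*Proof.* In Steps 1–3 we take $u=\bar u$. Let $g$ collect $\bar\epsilon$ and the distinct whitened initial windows. Put $\Delta=K-D$, and let $\bar K$ be $K$ with $\mathbb Eh^{ab}(S)$ in place of $h^{ab}(S)$.

*Step 1: entries.* Each $G_t^a$ is the image of $g$ under a linear map of bounded norm. All but $k$ of its coordinates are innovations, and the innovations $u_t\sim N(0,\Gamma_t)$ are independent across times. Hence
$$(G_t^a)^\top G_r^b-d\,M_t^{ab}\delta_{tr}\prec\sqrt d.\tag{A8}$$
Lemma 3 now bounds $\bar K-D$. Lemma 2, applied given $g$, bounds $K-\bar K$. Together they give
$$\Delta_{tt}\prec d^{-1/2},\qquad\Delta_{tr}\prec d^{-q/2}\quad(t\ne r).\tag{A9}$$
Let $\mathcal R$ have rows $\phi(G^a_{t-1})^\top/\sqrt p$. Lemma 3 with $h=1$ bounds the absolute row sums of $\mathcal R\mathcal R^\top$, so $\|\mathcal R\|\prec1$.

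*Step 2: partial sums.* We claim that
$$Y_{t,t'}:=\sum_{r<t'}\Delta_{tr}\Gamma_r^{-1}u_r\prec d^{-1/2}.\tag{A10}$$
By Lemma 2, the part coming from $K-\bar K$ has conditional $L^m$ norm at most $Cn^{-1/2}\|\mathcal R\|^2\|D^{-1}u\|\prec d^{-1/2}$. The term $r=t$ of $\bar K-D$ is also $\prec d^{-1/2}$.

Each coordinate of the remainder has the form $\sum_\iota f_\iota g_\iota$, summed over at most $\ell N$ coordinates of $g$, with $f_\iota\prec d^{-1}$. The derivative of each of the three arguments in Lemma 3 with respect to a single coordinate of $g$ is $\prec d^{-1/2}$. Thus $\partial_\iota f_\iota\prec d^{-3/2}$, and (A2) proves the claim.

*Step 3: a lower bound.* Let $K^\circ$ and $D^\circ$ be the principal submatrices belonging to recursive forecasts. We construct a symmetric matrix $X$, polynomial in $g$, such that
$$K^\circ\succeq D^\circ+X\ \text{ for every path},\qquad\mathbb E\operatorname{tr}X^4\le d^{-1+o(1)}.\tag{A11}$$
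For $q\ge3$, take $X=K^\circ-D^\circ$ and use (A9).

For $q=2$, note that all recursive forecasts have the same function $h$. By Lemma 3, we may take $X=(K^\circ-\bar K^\circ)+(K'-D^\circ)$, where
$$K'^{\,ab}_{tr}=2\kappa_dd^{-2}\sum_{1\le i<j\le d-k}u^a_{t-i}u^a_{t-j}u^b_{r-i}u^b_{r-j}.$$
Lemma 2 and $\|\mathcal R\|\prec1$ handle the first summand. The entries of $K'-D^\circ$ with $t=r$ are $\prec d^{-1/2}$, which also suffices. By symmetry, it remains to fix $a,b$ and treat the part $t>r$.

If $a\ne b$, the sequences $u^a$ and $u^b$ are independent, because their initial windows are and (A6) keeps $\Gamma_t^{ab}=0$. So a variable is repeated in a monomial only if $a=b$ and $t-j=r-i$. Each entry has at most $d$ such monomials. They are orthogonal, since their largest indices $t-i$ are distinct and occur linearly. Their total expected squared Frobenius norm is at most $CN^2/d^3$, which suffices by moment comparison.

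The other monomials form a matrix $X'$ of fourth-order Wick polynomials. We bound it through flattenings, as in [22]. After the variables are standardized, its coefficient tensor $f$ has entries $O(d^{-2})$ and is supported on the tuples
$$(t,\ r,\ t-i,\ t-j,\ r-i,\ r-j).$$
In particular, $\|f\|_F^2\le d^{o(1)}$.

The Wick product formula expands $(X'X'^\top)_{tt'}$ over partial matchings between the two groups of four variables. It gives
$$\mathbb E\|X'X'^\top\|_F^2\le C\max\|F_1F_2^\top\|_F^2\le C\|f\|_F^2\max\|F_1\|^2.$$
Here $F_1,F_2$ arrange $f$ as matrices. Rows are indexed by $t$ and the unmatched variables, and columns by $r$ and the matched variables.

Among the six displayed linear forms in $(t,r,i,j)$, any three are independent and any five have rank four. The ranks $\varrho_1,\varrho_2$ of the row and column forms therefore satisfy $\varrho_1+\varrho_2\ge5$. A row of $F_1$ has at most $(N+d)^{4-\varrho_1}$ nonzero entries, and a column has at most $(N+d)^{4-\varrho_2}$. Schur's test gives $\|F_1\|^2\le C(N+d)^3/d^4$, proving (A11).

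*Step 4: nearby paths.* Given $R$, the entries of $\Delta$, $Y$ and $u$, and the quantity $\operatorname{tr}X^4$, are polynomials of bounded degree in $g$. Passing from $\bar u$ to $u$ shifts $g$ by at most $d^{\eta+o(1)}$. Apply (A1), Markov's inequality and a union bound; for $\operatorname{tr}X^4$ the first moment is enough. W.h.p., the bounds (A9), (A10), $u_t\prec1$ and $\operatorname{tr}X^4\le d^{-1}$ then hold, up to factors $d^{C\eta}$, for all $u$ in the ball.

On this event, $\|K\|\le d^{C\eta}$ and $K^\circ\succeq d^{-\eta}I$. By (A5), $\|K^{-1}\|\le d^{C\eta}$, and the same holds for principal submatrices. The identity $K_<^{-1}=D_<^{-1}-K_<^{-1}\Delta_<D_<^{-1}$ gives
$$K_{t,<}K_<^{-1}u_<=Y_{t,t}-\Delta_{t,<}K_<^{-1}(Y_{r,t})_{r<t}.$$
Also,
$$\Sigma_t-\Gamma_t=\Delta_{tt}-\Delta_{t,<}K_<^{-1}\Delta_{<,t}.$$
We have $\|\Delta_{t,<}\|\le d^{-1/2+C\eta}$ and $\|(Y_{r,t})_{r<t}\|\le d^{C\eta}$. Both displayed quantities therefore have norm at most $d^{-1/2+C\eta}$. Formula (A4) completes the proof. ∎

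### A.4 Uniform Stability of the Closed Loop

Fix one readout $w$ and condition on $R$, so that $w$ is centered Gaussian with covariance at most $CI/p$. Let $N\le d\log\log d$ and $N'=N+d$. For a path $x\in\mathbb R^{N'}$ indexed by $-d+1,\dots,N$, define
$$\mathbf F(x)_t=w^\top\phi(Uz_{t-1}),\qquad1\le t\le N.$$
Then $\mathbf F(x)=\sum_{j=0}^qT_j(x,\dots,x)$, where
$$T_j(b_1,\dots,b_j)_t=\sum_{i_1,\dots,i_j=1}^dW_j(i_1,\dots,i_j)\,b_1(t-i_1)\cdots b_j(t-i_j)$$
for symmetric Gaussian tensors $W_j$.

Converting Hermite polynomials to monomials of degree $j$ uses at most $\lfloor(q-j)/2\rfloor$ partial traces, each of norm at most $\sqrt d$. Hence
$$\operatorname{Cov}(W_q)\preceq Cd^{-q}I,\qquad\operatorname{Cov}(W_j)\preceq Cd^{-j-1}I\quad(j<q).\tag{A12}$$

Identify the time indices with $\mathbb Z_{N'}$, and let $\hat b$ be the unnormalized discrete Fourier transform. Parseval's identity gives
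$$\sum_{i_1,\dots,i_j}\Big(\sum_tb_0(t)\prod_{l=1}^jb_l(t-i_l)\Big)^2=\frac1{N'^j}\sum_{\omega_1,\dots,\omega_j}|\hat b_0(\omega_1+\dots+\omega_j)|^2\prod_{l=1}^j|\hat b_l(\omega_l)|^2.$$
For every choice of $l_0\in\{0,\dots,j\}$, this is at most
$$\|\hat b_{l_0}\|_\infty^2\prod_{l\ne l_0}\|b_l\|^2.\tag{A13}$$

The next lemma applies the level-set decomposition used for random tensors [23] in the frequency domain.

**Lemma 4.** *Let $\mathcal L=(\log d)^{q+2}$. W.h.p., the multilinear norms satisfy*
$$\|T_q\|\le\mathcal L\,d^{(1-q)/2},\qquad\|T_j\|\le\mathcal L\,d^{-j/2}\quad(0\le j<q).$$

*Proof.* The case $j=0$ follows from (A12). For $j\ge1$, extend $T_j$ cyclically to all $t\in\mathbb Z_{N'}$, which can only increase its norm. Let $\varsigma^2$ be the covariance bound in (A12).

Split each unit vector $b$ into $O(\log N')$ frequency bands. Level $0$ has $|\hat b|^2\le1$, and level $l\ge1$ has $2^{l-1}<|\hat b|^2\le2^l$. Level $l$ contains at most $2^{1-l}N'$ frequencies, and $2^l\le2N'$.

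Consider $\langle b_0,T_j(b_1,\dots,b_j)\rangle$ on a tuple of bands whose lowest level is $l$. All arguments have spectrum in a common symmetric set of size at most $k_l=(j+1)2^{1-l}N'$. One of them has $\|\hat b\|_\infty^2\le2^l$. By (A13), the variance is at most $\varsigma^22^l$.

There are at most $(N'+1)^{k_l}$ such frequency sets. Apply (A3) with $y=2k_l\log(N'+1)$, and take a union bound over the set, the level and the distinguished argument. W.h.p. every such term is at most $C\varsigma\sqrt{N'\log N'}$. Summing over bands gives $\|T_j\|\le C\varsigma\sqrt{N'}(\log N')^{j+3/2}$, which proves the lemma. ∎

A change $e$ in the innovations changes the path by $\Psi e$, where $(\Psi e)_t=\sum_{r=1}^t\psi_{t-r}e_r$ for $t\ge1$ and $(\Psi e)_t=0$ otherwise. Note that $\|\Psi\|\le\sum_j|\psi_j|$.

**Lemma 5.** *Let $\bar x\in\mathbb R^{N'}$ be centered Gaussian with covariance at most $CI$. It may depend on $w$ in any way. Then, w.h.p.,*
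$$\|(I-\mathbf F'(\bar x)\Psi)^{-1}\|\le d^{o(1)}.$$

*Proof.* Set $\theta=(\log\log d)^3$ and $\mathcal K=\{b:\|\hat b\|_\infty^2\le\theta d\}$. Members of $\mathcal K$ satisfy $\|b\|^2\le\theta d$.

Write $\bar x=x^\flat+x^\sharp$, where $x^\sharp$ keeps the Fourier coefficients whose squared modulus exceeds $\theta d$. Thus $x^\flat\in\mathcal K$. Each coefficient of $\bar x$ is Gaussian with variance at most $CN'$, so
$$\mathbb E\|x^\sharp\|^2\le CN'e^{-c\theta d/N'}.$$
Hence $\|x^\sharp\|\le\sqrt d\,e^{-c(\log\log d)^2}$ w.h.p. By Lemma 4,
$$\|\mathbf F'(\bar x)-qT_q(\cdot,x^\flat,\dots,x^\flat)\|=o(1).\tag{A14}$$

For $b_2,\dots,b_q\in\mathcal K$, let $\mathsf J$ be the matrix of $T_q(\cdot,b_2,\dots,b_q)$ restricted to columns $1,\dots,N$. It is strictly lower triangular. Fix a partition of $\{1,\dots,N\}$ into intervals $\mathcal I$, and consider the multilinear form
$$\sum_{\mathcal I}b_{0,\mathcal I}^\top\,\mathsf J_{\mathcal I\mathcal I}\,b_{1,\mathcal I},\qquad\|b_0\|\le1,\quad\max_{\mathcal I}\|b_{1,\mathcal I}\|\le1.$$
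Its supremum over $b_0,b_1$ is $(\sum_{\mathcal I}\|\mathsf J_{\mathcal I\mathcal I}\|^2)^{1/2}$.

Let $M$ be the block diagonal matrix with blocks $b_{0,\mathcal I}b_{1,\mathcal I}^\top$, extended by zero, so that $\|M\|_F\le1$. The form equals $\langle W_q,Z\rangle$, where
$$Z(i_1,\dots,i_q)=\sum_tM_{t,t-i_1}\prod_{l\ge2}b_l(t-i_l).$$
Applying (A13) for each fixed $i_1$ gives $\|Z\|_F^2\le(\theta d)^{q-1}$. The variance of the form is thus at most $C\theta^{q-1}/d$.

Use (A3) with $y=N'$ and a union bound over the at most $2^N$ partitions. W.h.p.,
$$\sum_{\mathcal I}\|\mathsf J_{\mathcal I\mathcal I}\|^2\le C\theta^q$$
holds simultaneously for all partitions and all $b_2,\dots,b_q\in\mathcal K$.

Take every $b_l=x^\flat$ for $l\ge2$, and put $X=q\mathsf J\Psi$. Diagonal blocks of lower triangular matrices multiply, so $\sum_{\mathcal I}\|X_{\mathcal I\mathcal I}\|^2\le\Lambda:=C\theta^q$ for every partition. In particular, $\|X\|^2\le\Lambda$.

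Split $\{1,\dots,N\}$ from left to right into maximal intervals with $\|X_{\mathcal I\mathcal I}\|\le1/4$. This is possible because $X$ has zero diagonal. Each interval except the last has block norm above $1/4$ when extended by one point, and alternate extended intervals are disjoint. There are therefore at most $32\Lambda+2$ intervals.

Write $\mathbf F'(\bar x)\Psi=X_0+X_1$, where $X_0$ is its block diagonal part for this partition. By (A14), $\|X_0\|\le1/2$ and $\|X_1\|\le\sqrt\Lambda+1$. The matrix $(I-X_0)^{-1}X_1$ is nilpotent of order at most $32\Lambda+2$. Its finite Neumann series bounds the required inverse by $(C\Lambda)^{C\Lambda}=d^{o(1)}$. ∎

### A.5 The Volterra Equation

For rollouts sharing a window, each entry of (A6) solves a scalar recursion
$$c_t=\nu+\kappa_dm_{t-1}^q\quad(t\ge1),\qquad m_t=\frac1d\sum_{i=0}^{d-1}c_{t-i},\qquad c_t=1\quad(t\le0).\tag{A15}$$
The other entries are zero.

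**Lemma 6.** *If $\kappa_d\to\kappa$ and $T<\tau_*(\nu,\kappa)$, then $c_t-v(t/d)\to0$ and $m_t-m(t/d)\to0$ uniformly for $1\le t\le Td$. The assertions about $m$ and $\tau_*$ in Theorem 2(1)–(2) hold.*

*Proof.* Equation (4) is equivalent to
$$m'(\tau)=\nu+\kappa m(\tau)^q-v(\tau-1),\qquad m(0)=1.$$
On successive unit intervals, this is an ordinary differential equation with a locally Lipschitz right side. Its Euler scheme is $m_t-m_{t-1}=(c_t-c_{t-d})/d$. Existence, uniqueness and convergence follow from the usual local theory and Gronwall's inequality.

Take $\kappa_d=\kappa$. By induction, $c_t$ is nondecreasing if $\nu+\kappa\ge1$ and nonincreasing otherwise. The same holds for $v$. If $\nu+\kappa y^q\le y$ for some $y\ge1$, induction also gives $c_t\le y$. Then $v$ is bounded and monotone, and its limit is a fixed point.

Otherwise $\nu+\kappa>1$ and $\kappa>0$. The identity $m'=v(\tau)-v(\tau-1)$ shows, interval by interval, that $m$ increases strictly. It is unbounded, since there is no fixed point in $[1,\infty)$. For $\delta\le1$, monotonicity gives $v(\tau+\delta)\ge\kappa\{\delta v(\tau)\}^q$. Once $v$ is large, it therefore doubles within time $Cv^{-(q-1)/q}$. These times are summable, so $\tau_*<\infty$. ∎

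### A.6 Proof of Theorem 1

We first prove the pathwise bound up to any time $N$ satisfying (A7).

*An exactly Gaussian approximate orbit.* Condition on $R$ and the initial windows. The readouts and rollout noises form one Gaussian vector. We construct $\bar u$ recursively. Given $\bar u_1,\dots,\bar u_{t-1}$ and the resulting windows $\bar G^a_{t-1}$, evaluate
$$\xi_t^a=(w^a)^\top\phi(\bar G^a_{t-1})+\sqrt{\nu_a}\,\zeta_t^a.$$
Let $\bar\epsilon_t$ be the standardized innovation of $\xi_t$, and set $\bar u_t=\Gamma_t^{1/2}\bar\epsilon_t$.

By adaptive conditioning, $\bar\epsilon$ is standard Gaussian and independent of $R$ and the initial windows. Proposition 1 applies, and w.h.p.
$$\xi-\bar u=L(\bar u)\{\bar\epsilon-L(\bar u)^{-1}\bar u\}.$$
The exponent in that proposition is arbitrarily small. Hence $\|\xi-\bar u\|\le d^\eta$ w.h.p. for each fixed $\eta>0$.

*The true orbit is close.* We use the standard contraction argument for shadowing [24]. Fix a rollout $a$, and let $\bar x$ be the path with innovations $\bar u^a$. The difference $e=u^a-\bar u^a$ solves
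$$e=(\xi^a-\bar u^a)+\mathbf F(\bar x+\Psi e)-\mathbf F(\bar x).$$
This equation is causal, so it has only one solution. Rewrite it as
$$e=(I-\mathbf F'(\bar x)\Psi)^{-1}\{\xi^a-\bar u^a+\mathcal N(e)\},$$
where $\mathcal N$ is the Taylor remainder.

Take $\eta<1/10$. W.h.p. $\|\bar x\|\le d^{1/2+o(1)}$, so Lemma 4 gives $\|\mathbf F''(\bar x+\Psi e)\|\le d^{-1/2+o(1)}$ for $\|e\|\le d^{2\eta}$. On this ball, $\mathcal N$ has Lipschitz constant at most $d^{-1/2+2\eta+o(1)}$. By Lemma 5, the right side is a contraction of the ball into itself. Its fixed point must be $u^a-\bar u^a$. Thus $\|u-\bar u\|\le d^{3\eta}$ w.h.p.

*The pointwise bound.* Apply adaptive conditioning to the true rollouts. Their standardized innovations $\epsilon$ are standard Gaussian and independent of the initial windows. They equal $L(u)^{-1}u$ whenever $K(u)$ is positive definite. Proposition 1 holds uniformly on a ball containing $u$. Since $\eta$ is arbitrary, we obtain, w.h.p.,
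$$\max_{t\le N}\|u_t-\Gamma_t^{1/2}\epsilon_t\|\le d^{-1/2+\eta}.$$

Each true window is therefore within $d^{\eta+o(1)}$ of the corresponding window generated by $D^{1/2}\epsilon$. Applying (A8) to the latter path gives, w.h.p.,
$$\max_{t\le N}|\mathcal E_t^a-M_t^{aa}|\le d^{-1/2+2\eta}.\tag{A16}$$

*Verification of (A7).* Let $N=\lfloor Td\rfloor$. The solution of (A15) increases with its parameters, and $0\le B^{ab}\le\max(B^{aa},B^{bb})$. So every entry of $\Gamma(\tau)$ exists on $[0,T]$, and Lemma 6 gives uniform convergence. The block of $\Gamma_t$ belonging to recursive forecasts is diagonal, with entries converging uniformly to $v(t/d;0,\widehat\kappa)\ge c>0$. Inequality (A5) then bounds $\|\Gamma_t^{-1}\|$. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The energy limit and parts (1)–(2) follow from (A16) and Lemma 6.

For part (3), use (A15) with $\nu=0$ and $\kappa_d\to\widehat\kappa\in(0,1)$. Since $c_t$ is nonincreasing,
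$$m_{t+d}\le c_{t+1}=\kappa_dm_t^q.$$
Let $\delta_d=e^{-(\log\log d)^2}$, and let $N$ be the first time at which $m_N\le\delta_d^2$. Then $N\le Cd\log\log\log d$, and $c_t\ge\kappa_d\delta_d^{2q}$ for $t\le N$. Thus (A7) holds. By (A16), $\max_{t\le N}\mathcal E_t\to1$ in probability, and w.h.p.
$$\|z_N\|\le\varrho:=C\delta_d\sqrt d.$$

Let $\mathcal T$ be the map that advances a window by $2d$ steps. The path generated from a window $z$ over these steps solves
$$x=Az+\Psi\mathbf F(x),$$
where $Az$ is the continuation with zero innovations. We have $\|A\|\le C_1$, and the last $d$ coordinates of $Az$ have norm at most $Ce^{-cd}\|z\|$.

Apply Lemma 4 with time horizon $2d$. W.h.p., $\|\mathbf F(0)\|\le\mathcal L=o(\varrho)$. On the ball $\|x\|\le2C_1\varrho$, the Lipschitz constant of $\mathbf F$ is at most
$$C\mathcal L(\delta_d^{q-1}+d^{-1/2})=o(1).$$
By the contraction principle, for all $\|z\|\le\varrho$ the path lies in this ball and is $2C_1$-Lipschitz in $z$. It follows that $\mathcal T$ is $o(1)$-Lipschitz on $\{\|z\|\le\varrho\}$, with $\|\mathcal T(0)\|\le C\mathcal L$.

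Hence $\mathcal T$ maps this ball into itself. Its iterates converge to a unique fixed point $z^*$ with $\|z^*\|\le C\mathcal L$, and every window after time $N$ has energy $O(\delta_d^2)$.

The one-step image of $z^*$ is also fixed by $\mathcal T$ and has norm at most $C\mathcal L\le\varrho$. It therefore equals $z^*$. So $z^*$ is a constant window, with entries $O(\mathcal L/\sqrt d)$. By continuity of the one-step map, the whole forecast converges to this constant. ∎

*Proof of Corollary 1.* For $\lambda=0$, we have $I_1=1/(1-\gamma)$. With $V=\gamma/(1-\gamma)$,
$$\widehat\kappa=s^2+\sigma^2V,\qquad\widetilde\kappa=s^2+2\sigma^2V.$$
Thus $\widehat\kappa-1=\sigma^2(V-1)$, and Theorem 2 gives part (1).

A noisy rollout blows up exactly when
$$\kappa>\max_{y\ge1}\frac{y-\sigma^2}{y^q}.$$
The maximum is attained at $y=\max\{1,q\sigma^2/(q-1)\}$. It equals $1/c_q$ if $s=0$, and $s^2$ if $s^2\ge1/q$. Parts (2) and (3) follow. ∎

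### A.8 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Theorem 1 and the summability of $(\psi_j)$ give
$$Z:=\omega_H^{-1}\sum_{j<H}\psi_ju_{H-j}\Rightarrow N(0,\Gamma(\tau)).$$
For rollouts sharing a window, $(x_H^a-x_H^b)/\omega_H=Z^a-Z^b$. This proves the limit for the forecast error. Also $v_B,v_C\ge\sigma^2$, because $\Gamma(\tau)\succeq\operatorname{diag}(\nu_a)$.

We use the following fact. Suppose two conditionally i.i.d. variables converge jointly to independent $N(0,v)$ variables, with $v>0$. At each point, their conditional distribution function then has the Gaussian mean in the limit and vanishing variance. It converges in probability, and so do its quantiles.

For the conformal interval, take two independent windows, each carrying a true system and a recursive forecast. The two errors are i.i.d. given $(w_0,\widehat w)$, and their limiting covariance is zero. The conditional law of the normalized error therefore tends to $N(0,v_C)$. The calibration scores are conditionally i.i.d. and $n_{\rm cal}\to\infty$, so their normalized empirical quantile tends to $z_{1-\alpha/2}\sqrt{v_C}$.

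For the Bayesian interval, take one recursive forecast and two posterior simulations from the same window. The two variables $(\widetilde x_H-\widehat x_H)/\omega_H$ are i.i.d. given the training data and $z_0$. Every off-diagonal entry of $\Gamma(\tau)$ equals $v(\tau;0,\widehat\kappa)$, as does the diagonal entry of the recursive forecast. Their limiting variance is thus $v_B$, and their limiting covariance is zero. The endpoints of $\mathcal C_B$ are therefore
$$\widehat x_H\pm\omega_Hz_{1-\alpha/2}\sqrt{v_B}+o_{\mathbb P}(1).$$
Slutsky's theorem gives both coverage limits. ∎

*Proof of Corollary 2.* Put $\delta=\sigma^2\gamma-s^2\lambda$. Direct calculation from (5) gives
$$\widehat\kappa-\kappa_\times=\delta J,\qquad\widetilde\kappa-s^2=\delta(2J+\lambda I_2),\qquad\kappa_\times\le s^2,\qquad\widehat\kappa\le\widetilde\kappa.$$

In (A15) with $\kappa_d=\kappa$, both $c_t$ and $m_t$ are polynomials in $(\nu,\kappa)$ with nonnegative coefficients. Their divided differences
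$$[f](\nu,\kappa,\kappa')=\frac{f(\nu,\kappa)-f(\nu,\kappa')}{\kappa-\kappa'}$$
also have nonnegative coefficients, and
$$[c_t]=m_{t-1}(\nu,\kappa)^q+\kappa'[m_{t-1}^q].$$
Let $D_1=[c_t](\sigma^2,\widetilde\kappa,s^2)$ and $D_2=[c_t](0,\widehat\kappa,\kappa_\times)$. By Lemma 6, as $t/d\to\tau$,
$$\delta\{\lambda I_2D_1+2J(D_1-D_2)\}\longrightarrow v_B(\tau)-v_C(\tau).$$

We have $D_1\ge\min(1,\sigma^2)^q$. The arguments of $D_1$ dominate those of $D_2$, so
$$D_1-D_2\ge m_{t-1}(\sigma^2,\widetilde\kappa)^q-m_{t-1}(0,\widehat\kappa)^q\ge\Big\{\sigma^2\min\Big(\frac{t-1}d,1\Big)\Big\}^q.$$
The last inequality uses $c_r(\sigma^2,\widetilde\kappa)\ge\sigma^2+c_r(0,\widehat\kappa)$ for $r\ge1$.

The factor multiplying $\delta$ is therefore bounded away from zero unless $\lambda=\tau=0$. In that case, (6) gives $v_B-v_C=\delta\lambda I_2=0$. ∎
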